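# Turning a Watermark Into an Obfuscator: Under LWE, Composable Model Watermarking Is Equivalent to Indistinguishability Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained neural networks are expensive to produce and cheap to copy. Backdoor-based watermarks protect them under the assumption that a mark can be planted in a given model so that a thief holding the weights cannot remove it. We ask how strong this assumption is when the guarantee depends only on what the model computes.

Call a watermarking scheme for a task *composable* if it remains unremovable when the model also computes a fixed public side function, in any efficient implementation. We prove that a composable scheme for even one efficiently samplable task yields indistinguishability obfuscation (iO) for all circuits. If marking keeps each label of the side function with probability noticeably above 1/2, the proof needs only one-way functions. If marking does so only on average over uniform inputs, it needs Learning With Errors (LWE) with subexponential modulus-to-noise ratio. Both reductions have polynomial loss. Conversely, iO and one-way functions give a composable scheme for a pseudorandom task. The core of the argument is a search-to-decision theorem for obfuscation: under the same conditions, a compiler whose source is merely hard to recover in full can be turned into iO.

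## 1 Introduction

A vendor who sells a trained network would like to recognize it later, even after a buyer has modified it. Adi, Baum, Cisse, Pinkas and Keshet [1] proposed to do this by making the model give secret labels on a secret trigger set. Their scheme is meant for general classification tasks, and its marking algorithm accepts an arbitrary trained model. They reduce its security to the existence of *strong backdoors*, which they assume and support with experiments. Later work found attacks on the experimental construction [22]. This leaves the question of what a provable replacement would require.

One would like a guarantee that depends only on the function a model computes, since little else can be proved about the output of a training run. For thieves with black-box access, Canetti, Goldwasser and Zamir [8] give such a guarantee: under cryptographic assumptions, ownership can be proved exactly when the concept class is not self-correctable. They leave aside which obfuscation mechanism would carry this over to thieves who hold the weights. In cryptography, Cohen et al. [9] use indistinguishability obfuscation (iO) to watermark arbitrary puncturable pseudorandom functions against such thieves.

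There are good reasons to hope that iO is excessive here. A marked model may reveal a great deal about the original, as long as the thief cannot rebuild a clean copy. It may also err on a constant fraction of inputs, and the marking algorithm may choose which ones. An obfuscator, in contrast, must be correct everywhere and must not reveal a single bit about the implementation. We show that neither relaxation weakens the assumption.

**Contribution.** We isolate a simple consequence of any guarantee that depends only on the computed function. Suppose a model solves the owner's task and also a public side task, whose answers everybody already knows. The watermark should still protect the owner's task, however the side task is implemented. We call such a scheme *composable*. Against black-box thieves composability is automatic for trigger-set schemes. Against thieves who hold the weights we prove the following.

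(i) *Composable watermarking implies iO* (Theorem 1). A scheme for one efficiently samplable task of the designer's choice suffices. We assume one-way functions if marking preserves each side label with probability $1/2+1/\mathrm{poly}$. We assume LWE if it preserves side labels with this probability only on average. To our knowledge, iO is not known to follow from either assumption. A converse (Theorem 2) makes this an equivalence.

(ii) *One-wayness is enough for obfuscation.* The proof uses only that the thief cannot recover the original model bit for bit. It therefore shows, under the same conditions, that *one-way compilers* exist if and only if iO does. As a by-product, under LWE, iO that is approximately correct on uniform inputs implies exact iO with polynomial security loss.

The result is a barrier for general security proofs. It does not attack any deployed scheme. It also does not exclude cheaper schemes whose analysis relies on one particular training algorithm or weight distribution.

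**Previous And Concurrent Work.** Barak et al. [3] showed that iO rules out watermarks that preserve functionality exactly. Cohen et al. [9] obtained watermarks from iO by allowing a few errors, and our Theorem 2 is a routine adaptation of their puncturing argument to the scheme of [1]. Kim and Wu [17] avoid iO by designing a pseudorandom function together with its marking algorithm. Christ et al. [10] avoid it by assuming that the thief's uncertainty about the weights is Gaussian. Neither work claims composability. Obfuscation has also been used to hide backdoors [16] and to prove that backdoor defense is hard [11]. These works derive consequences from obfuscation or avoid it in special cases. We know of no earlier derivation of iO from watermarking.

The term "one-way compiler" goes back to Diffie and Hellman [12], who used it informally. Known corrections of imperfect obfuscators [2, 4] start from an indistinguishability guarantee and need it to be subexponentially secure. From Bitansky and Vaikuntanathan [4] we take the idea of hiding the evaluation point from an imperfect obfuscator. Our other tools are the Goldreich–Levin theorem [14], a table in the style of Yao's garbled circuits [23], and the shift-hiding functions of Peikert and Shiehian [19].

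## 2 Definitions and Models

The security parameter $n$ is an implicit input everywhere. Honest algorithms run in probabilistic polynomial time (PPT), and adversaries are polynomial-size circuit families. We write $\approx$ for computational indistinguishability and $[k]$ for $\{1,\dots,k\}$. For bit strings, $\langle r,v\rangle$ is the inner product modulo 2.

Circuits and strings are sequences indexed by $n$, of polynomial size, and statements about them concern all sufficiently large $n$. The sequences are arbitrary, so our bounds hold uniformly over all objects below any given polynomial size.

### 2.1 Machine Learning

A *model* is a Boolean circuit with one output bit. Finite-precision ReLU networks and circuits simulate each other with polynomial overhead, so either can be used.

A *task* consists of a PPT algorithm $\mathtt{Train}$ and a data distribution $\mathcal D$. The algorithm outputs a model $N$, encoded by exactly $k\ge n$ bits, and the function computed by $N$ is the ground truth. Thus $\mathtt{Train}$ samples the owner's secret knowledge along with her model, and running it again does not give the thief a copy.

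### 2.2 Side Tasks

**Definition 1.** A *side task* is a family of circuits $(S_z)_{z\in\{0,1\}^k}$ such that:

- the map $z\mapsto S_z$ is computed by a polynomial-size circuit;
- all $S_z$ have the same size and input length, and they all compute the same function.

This function is public, because an adversary can have $S_{0\cdots0}$ hard-wired. Only its implementation depends on $z$.

We write $N\|S$ for the model that on input $(b,x,y)$ outputs $N(x)$ if $b=0$ and $S(y)$ if $b=1$. For a model $M$ with this input format, let $M_{\rm main}(x)=M(0,x,0)$ and $M_{\rm side}(y)=M(1,0,y)$. The owner will mark $N\|S_N$. Here the side circuit may depend on $N$, as the parts of a jointly trained network do, but its answers carry no information about $N$.

### 2.3 Obfuscation and One-Way Compilers

A PPT algorithm $\mathtt{Obf}$ is an *indistinguishability obfuscator* [3] if it has two properties.

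- For every circuit $C$, except with negligible probability, $\mathtt{Obf}(C)$ agrees with $C$ on all inputs.
- $\mathtt{Obf}(C_0)\approx\mathtt{Obf}(C_1)$ whenever $C_0,C_1$ have the same size and compute the same function.

**Definition 2.** A *compiler* is a pair of PPT algorithms. $\mathtt{Samp}$ outputs a secret $z\in\{0,1\}^k$ with $k\ge n$, and $\mathtt{Comp}(z,S)$ outputs a circuit $\hat S$ with the same input length as $S$. The compiler is *one-way* if, for every side task and every adversary $\mathcal A$,
$$\Pr_{z\leftarrow\mathtt{Samp}}\big[\mathcal A(\mathtt{Comp}(z,S_z))=z\big]$$
is negligible.

Consider the inequality
$$\Pr\big[\hat S(y)=S(y)\big]\ \ge\ \frac12+\frac1{p(n+|S|)}, \tag{1}$$
where $p$ is a fixed polynomial, $z\leftarrow\mathtt{Samp}$ and $\hat S\leftarrow\mathtt{Comp}(z,S)$. The compiler is *pointwise faithful* if (1) holds for every $S$ and every $y$. It is *faithful on average* if (1) holds for every $S$ when $y$ is uniform.

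A one-way compiler need not be an obfuscator. It may, for example, publish half of $z$ and the first bit of the description of $S$.

### 2.4 Commitments and Other Tools

**Commitments** [15, 18]. If one-way functions exist, there is a commitment scheme $\mathtt{Com}_\sigma(t;\rho)$ with a public random string $\sigma$ and the following properties. Commitments to any two messages of equal length are indistinguishable given $\sigma$. All but a $2^{-n}$ fraction of strings $\sigma$ are *binding*, meaning that no commitment has openings to two different messages.

**Goldreich–Levin** [14]. There is an algorithm with the following guarantee. Given $\gamma>0$ and oracle access to a function that agrees with $r\mapsto\langle r,v\rangle$ on a $1/2+\gamma$ fraction of $\{0,1\}^k$, it runs in time $\mathrm{poly}(k,1/\gamma)$ and outputs a list that contains $v$ with probability at least $1/2$.

**LWE** [20]. By *LWE* we mean the following assumption. There is a constant $0<\eta<1$ such that, in dimension $d$ with modulus $q=2^{\lceil d^\eta\rceil}$ and some efficiently samplable noise distribution on $[-d,d]$,
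$$(A,\ \mathbf s^TA+\mathbf e^T)\approx\text{uniform}.$$
Here $\mathbf s\in\mathbb Z_q^d$ is uniform, $A$ is a uniform matrix with any polynomial number of columns, and $\mathbf e$ has independent noise entries. Only polynomial hardness is assumed. LWE implies one-way functions.

## 3 Defining Watermarking

As in [1], a scheme consists of three PPT algorithms. $\mathtt{KeyGen}$ outputs a key $\mathsf{mk}$, $\mathtt{Mark}(M,\mathsf{mk})$ outputs a model $\hat M$, and $\mathtt{Verify}(\mathsf{mk},M)$ outputs a bit. The verifier may inspect the weights. We omit the public verification key of [1], since withholding it from the thief only strengthens our main theorem.

Given a task and a side task, consider the following experiment.

1. Sample $N\leftarrow\mathtt{Train}$ and set $M=N\|S_N$.
2. Sample $\mathsf{mk}\leftarrow\mathtt{KeyGen}$ and $\hat M\leftarrow\mathtt{Mark}(M,\mathsf{mk})$.

**Definition 3.** The scheme is *composable* for the task, with tolerance $\beta\ge0$, if the following hold for every side task.

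- *Correctness.* $\mathtt{Verify}(\mathsf{mk},\hat M)=1$ except with negligible probability.
- *Non-trivial ownership.* $\mathtt{Verify}(\mathsf{mk},M)=0$ except with negligible probability.
- *Unremovability.* Every adversary wins the following game with negligible probability. It receives $\hat M$ and oracle access to $M$, and outputs a model $\tilde M$. It wins if $\Pr_{x\sim\mathcal D}[\tilde M_{\rm main}(x)\ne N(x)]\le\beta$ and $\mathtt{Verify}(\mathsf{mk},\tilde M)=0$.

It remains to say that marking preserves functionality. Associate with the scheme the compiler in which $\mathtt{Samp}=\mathtt{Train}$, and $\mathtt{Comp}(N,S)$ marks $N\|S$ under a fresh key and outputs $\hat M_{\rm side}$. The scheme is *pointwise faithful*, or *faithful on average*, if this compiler is.

A scheme that changes labels only on a small uniformly random trigger set is pointwise faithful. A scheme that merely keeps test accuracy is faithful on average. For example, if half of the test inputs are uniform side inputs, any constant error bound $\epsilon<1/4$ suffices.

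**Lemma 1.** *The compiler associated with a composable scheme is one-way. This holds even if unremovability is required only for $\beta=0$ and for adversaries that never use their oracle.*

*Proof.* Suppose $\mathcal A$ recovers $N$ from $\hat M_{\rm side}$ with probability $\delta$ for some side task. The thief runs $\mathcal A$ to get $N'$ and outputs $N'\|S_{N'}$. When $N'=N$, this is the unmarked model $M$. That model has error zero and is accepted with negligible probability. So the thief wins with probability at least $\delta$ minus a negligible term, and $\delta$ is negligible. ∎

## 4 Obfuscation From Watermarking

The construction never hands the circuit $C$ to the compiler. It locks $C$ inside a program that has exponentially many keys, which we call tickets. It compiles that program and publishes one ticket.

### 4.1 Locked Programs

Let $C$ have $a$ input bits and an $L$-bit description. Let $U(C,x)=C(x)$ be a universal circuit, defined on all $L$-bit strings.

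A *lock* consists of a random string $\sigma$ and, for each $i\in[k]$ and $b\in\{0,1\}$, a uniform pad $t_{i,b}\in\{0,1\}^L$, coins $\rho_{i,b}$ and the commitment $c_{i,b}=\mathtt{Com}_\sigma(t_{i,b};\rho_{i,b})$. The *ticket* for $r\in\{0,1\}^k$ is
$$\tau_r=\big(r,\ (t_{i,r_i},\rho_{i,r_i})_{i\in[k]}\big).$$

A *table* $e$ is a collection of $2k$ strings $e_{i,b}\in\{0,1\}^L$. The program $P[e]$ has $\sigma$, the commitments and $e$ hard-wired in a fixed circuit layout.

**$P[e]$ on input $(r,(t_i,\rho_i)_{i\in[k]},x)$:**

1. If $\mathtt{Com}_\sigma(t_i;\rho_i)\ne c_{i,r_i}$ for some $i$, output $0$.
2. Otherwise output $U\big(\bigoplus_{i}(e_{i,r_i}\oplus t_i),\,x\big)$.

We use two kinds of tables.

- An *honest table for $C$* has $e_{i,b}=t_{i,b}\oplus s_i$, where $s_1,\dots,s_k$ are uniform subject to $\bigoplus_i s_i=C$. Then $P[e](\tau_r,x)=C(x)$ for all $r$ and $x$.
- Let $C_0,C_1$ be equivalent circuits with $L$-bit descriptions, and put $\Delta=C_0\oplus C_1$. For $v\in\{0,1\}^k$, the *planted table* $e^v$ has
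$$e^v_{i,b}=t_{i,b}\oplus s_i\oplus (b\,v_i)\Delta,$$
where $s_1,\dots,s_k$ are uniform subject to $\bigoplus_i s_i=C_0$.

Only the security proof uses planted tables.

**Lemma 2.**

*(a) Fix the lock and the $s_i$. If $\sigma$ is binding, the function computed by $P[e^v]$ does not depend on $v$.*

*(b) For all fixed $v$ and $r$ we have $(P[e^v],\tau_r)\approx(P[e],\tau_r)$, where $e$ is an honest table for $C_{\langle r,v\rangle}$.*

*Proof.* (a) The test in step 1 does not involve the table. If it passes, binding gives $t_i=t_{i,r_i}$ for all $i$. The string passed to $U$ is then $C_0\oplus\langle r,v\rangle\Delta=C_{\langle r,v\rangle}$. The output is $C_0(x)$ because the two circuits are equivalent.

(b) In both distributions, replace the $k$ unopened commitments $c_{i,1-r_i}$ by commitments to zero. By hiding, this change is indistinguishable. Each unopened pad now occurs only in its table entry, so these entries are uniform and independent of everything else.

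For the planted table, the opened entries determine the shares $s_i\oplus(r_iv_i)\Delta$. These shares are independent of the lock and uniform subject to having XOR equal to $C_{\langle r,v\rangle}$. The same is true of the honest shares. So the two modified distributions are identical. ∎

### 4.2 From Pointwise to Average Faithfulness

A compiler that is faithful only on average could output $0$ on every valid ticket, since valid tickets are rare. We must hide from it which inputs matter. We must also keep equivalent programs exactly equivalent, because one-wayness applies only to those.

**Definition 4.** A *wrapper* is a pair of PPT algorithms. Given the size and the input length $m$ of a program, $\mathtt{Key}$ outputs a key $\kappa$ that specifies a string $u\in\{0,1\}^m$ and a circuit $h$. For a program $P$ with these parameters, $\mathtt{Wrap}(\kappa,P)$ outputs a circuit $S$ whose size depends only on the parameters and $n$.

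Except with probability $2^{-n}$, the key must be *good*. This means that for all $P$, all coins of $\mathtt{Wrap}$ and all $y$,
$$S(y)=P(y\oplus u)\oplus h(y). \tag{2}$$
The wrapper is *hiding* if for every $P$ we have $(u,S)\approx(u^*,S^*)$. Here $u^*$ is uniform, and $S^*$ is an independent random circuit of the same size as $S$ whose distribution depends only on the parameters and $n$.

The *trivial wrapper* has $u=0$, $h=0$ and $S=P$. In general the key is chosen without knowing $P$, and hiding is required only against parties who do not see $h$.

**Lemma 3.** *Under LWE there is a hiding wrapper. Its circuit $S^*$ is a fixed architecture with uniformly random weight bits.*

This is a form of the shift-hiding functions of [19], with a modulus large enough for (2) to hold on all inputs. Appendix A.1 gives a full proof.

### 4.3 The Construction

Fix a compiler and a wrapper.

**$\mathtt{Obf}_1(C)$:**

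1. Sample a lock, an honest table $e$ for $C$, and a uniform $r\in\{0,1\}^k$.
2. Sample $\kappa\leftarrow\mathtt{Key}$ and $S\leftarrow\mathtt{Wrap}(\kappa,P[e])$.
3. Sample $z\leftarrow\mathtt{Samp}$ and $\hat S\leftarrow\mathtt{Comp}(z,S)$.
4. Output $(\hat S,\kappa,\tau_r)$, viewed as the circuit $x\mapsto\hat S(y)\oplus h(y)$ with $y=(\tau_r,x)\oplus u$.

**$\mathtt{Obf}(C)$:** Let $p=p(n+|S|)$ be as in (1), rounded up to an integer. Output the majority of $R=2p^2(a+n)+1$ independent copies of $\mathtt{Obf}_1(C)$.

**Theorem 1.** *Suppose the compiler is one-way. Then $\mathtt{Obf}$ is an indistinguishability obfuscator for all circuits in each of the following cases:*

*(a) one-way functions exist, the compiler is pointwise faithful, and the trivial wrapper is used;*

*(b) LWE holds, the compiler is faithful on average, and the wrapper of Lemma 3 is used.*

*In particular, under the same assumptions and faithfulness conditions, a composable watermarking scheme for any one task implies iO.*

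The idea is as follows. In a planted table, ticket $r$ opens $C_0$ or $C_1$ according to one parity of a string $v$. Given a single ticket, this looks like an honest obfuscation of that circuit. A distinguisher for the two circuits therefore predicts the parity. An adversary who holds all tickets can ask for many parities of $v$ from the *same* compiled program, and so decode $v$. Yet the program's function does not depend on $v$, so it is a legitimate side task.

*Proof.* The last sentence of the theorem follows from Lemma 1. We check the two properties of an obfuscator.

**Correctness.** Fix $C$ and $x$, and condition on step 1 of $\mathtt{Obf}_1$. Let $y=(\tau_r,x)\oplus u$. If $\kappa$ is good, (2) gives
$$S(y)\oplus h(y)=P[e](\tau_r,x)=C(x).$$
So it suffices to bound the probability that $\hat S(y)=S(y)$.

In case (a), the point $y$ is now fixed, and this probability is at least $1/2+1/p$.

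In case (b), consider the test that receives $(u,S)$, samples $z$ and $\hat S\leftarrow\mathtt{Comp}(z,S)$, and accepts if $\hat S(y)=S(y)$. The test is efficient and does not use $h$. On input $(u^*,S^*)$, the point $y$ is uniform and independent of $S^*$, so the test accepts with probability at least $1/2+1/p$. By hiding, it accepts $(u,S)$ with at least this probability minus a negligible term.

In both cases, one copy is correct on $x$ with probability at least $1/2+1/(2p)$. By Hoeffding's inequality, the majority errs on $x$ with probability at most $\exp(-R/(2p^2))\le e^{-(a+n)}$. A union bound over the $2^a$ inputs gives total error at most $2^{-n}$.

**Indistinguishability.** The copies are independent, and $R$ is the same for $C_0$ and $C_1$. By a hybrid argument it suffices to treat $\mathtt{Obf}_1$. Suppose there are equivalent circuits $C_0,C_1$ of equal size, a deterministic polynomial-size circuit $\mathcal B$, and an inverse polynomial $\delta$ such that, for infinitely many $n$,
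$$\Pr_{j\leftarrow\{0,1\}}\big[\mathcal B(\mathtt{Obf}_1(C_j))=j\big]\ge\frac12+\delta. \tag{3}$$
We construct a side task on which the compiler can be inverted.

*Step 1: planting the secret.* Let $\xi$ consist of the following, sampled independently:

- a lock;
- shares $s_i$ of $C_0$;
- a uniform mask $w\in\{0,1\}^k$;
- a wrapper key $\kappa$ and coins for $\mathtt{Wrap}$.

Using these coins, define for every $z\in\{0,1\}^k$
$$S^\xi_z=\mathtt{Wrap}\big(\kappa,\ P[e^{z\oplus w}]\big).$$
Now sample $\xi$, then $z\leftarrow\mathtt{Samp}$, $\hat S\leftarrow\mathtt{Comp}(z,S_z^\xi)$ and a uniform $r$. Put $v=z\oplus w$, and let $E$ be the event
$$\mathcal B(\hat S,\kappa,\tau_r)=\langle r,v\rangle .$$

Condition on $(z,w,r)$. The input of $\mathcal B$ is then generated efficiently from $(P[e^v],\tau_r)$. By Lemma 2(b), replacing $e^v$ by an honest table for $C_j$, where $j=\langle r,v\rangle$, changes $\Pr[E]$ negligibly.

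After this replacement, the mask $w$ enters the experiment only through $j$. Unless $r=0$, which has probability $2^{-k}\le2^{-n}$, the bit $j$ is uniform and independent of $(z,r)$. The experiment is thus within statistical distance $2^{-n}$ of the one in (3). Hence $\Pr[E]\ge1/2+\delta-\mathrm{negl}(n)$ in the planted experiment.

*Step 2: fixing the side task.* Except with probability $2^{1-n}$, the string $\sigma$ is binding and the key $\kappa$ is good. So for infinitely many $n$ we can fix a value of $\xi$ that has both properties and satisfies
$$\Pr[E\mid\xi]\ge\frac12+\frac\delta2. \tag{4}$$
By Lemma 2(a) and (2), all circuits $S^\xi_z$ compute the same function. They have the same size, and $z\mapsto S_z^\xi$ is efficiently computable with $\xi$ hard-wired. They therefore form a side task. For the remaining values of $n$, use any constant family.

*Step 3: inverting.* The inverter has $\xi$ hard-wired, so it knows $w$, $\kappa$ and every ticket. Given $\hat S$, it can evaluate
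$$g(r)=\mathcal B(\hat S,\kappa,\tau_r)$$
at any $r$. In (4), the string $r$ is independent of $(z,\hat S)$. By averaging, with probability at least $\delta/4$ over $(z,\hat S)$, the function $g$ agrees with $r\mapsto\langle r,z\oplus w\rangle$ on at least a $1/2+\delta/4$ fraction of all $r$.

The inverter runs the Goldreich–Levin algorithm on $g$, picks a random element $v'$ of the resulting list, and outputs $v'\oplus w$. This equals $z$ with probability at least $\delta/\mathrm{poly}(k,1/\delta)$, contradicting one-wayness. ∎

### 4.4 Consequences

The proof gives several further statements.

**All or nothing.** Take any task and any scheme that meets the faithfulness condition of (a) or (b), under the corresponding assumption. Either the explicit algorithm $\mathtt{Obf}$ is an obfuscator, or there is a side task on which a thief recovers the owner's model $N$ bit for bit. The thief uses no data and no oracle, and succeeds with inverse-polynomial probability for infinitely many $n$.

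**One architecture.** In case (b), faithfulness is used only for $S^*$, that is, for one family of architectures with random weights and random inputs. By hiding, a side circuit $S^\xi_N$ with random $\xi$ is indistinguishable from $S^*$, even given $N$. So the owner cannot screen out such circuits by inspecting them.

**Access to training.** Nothing changes if $\mathtt{Mark}$ also receives the coins of $\mathtt{Train}$. These coins are sampled along with $z$, and we condition on them in Step 1. The theorem therefore also covers schemes that retrain the main model from scratch.

**Dead code.** In case (a), suppose security is required only for side tasks that compute the constant $0$. If $C_0$ and $C_1$ both compute $0$, so do all $S_z^\xi$. Hence $\mathtt{Obf}$ is still correct on all circuits, and it is secure on pairs of all-zero circuits. This already yields witness encryption for NP: encrypt a bit $b$ to a formula $\varphi$ by obfuscating $x\mapsto b\wedge\varphi(x)$.

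**Corollary 1.** *Assume LWE. Suppose a PPT algorithm $\mathcal O$ satisfies the indistinguishability requirement of iO, and $\mathcal O(S)$ agrees with $S$ on a uniform input with probability at least $1/2+1/p(n+|S|)$. Then iO exists. Only polynomial security of $\mathcal O$ and of LWE is needed.*

*Proof.* Let $z$ be uniform in $\{0,1\}^n$ and let $\mathtt{Comp}(z,S)=\mathcal O(S)$. For every side task, $(z,\mathcal O(S_z))\approx(z,\mathcal O(S_{0\cdots0}))$, so the compiler is one-way. Apply Theorem 1(b). ∎

## 5 Watermarking From Obfuscation

We now show that composability can be achieved. The scheme is the random trigger set of [1] followed by obfuscation, and the analysis follows the puncturing technique of [9, 21].

One-way functions give a *puncturable* pseudorandom function $F_K:\{0,1\}^n\to\{0,1\}$ [6, 21]. This means that for every set $T$ of at most $n$ points there is an efficiently computable key $K_T$ that evaluates $F_K$ outside $T$, and the values on $T$ are pseudorandom given $K_T$. In the *pseudorandom task*, $\mathtt{Train}$ outputs the circuit for $F_K$ with a random key, and $\mathcal D$ is uniform.

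Fix a constant $\beta<1/2$ and define $\gamma>0$ by $1-\beta=1/2+2\gamma$.

- $\mathtt{KeyGen}$ picks uniform points $x_1,\dots,x_n\in\{0,1\}^n$ and uniform labels $b_1,\dots,b_n$.
- $\mathtt{Mark}$ patches $M$ to output $b_i$ on inputs of the form $(0,x_i,y)$. It pads the result to the largest size occurring in the proof below, which depends only on $|M|$ and $n$, and obfuscates it.
- $\mathtt{Verify}$ accepts $\tilde M$ if $\tilde M_{\rm main}(x_i)=b_i$ for at least $(1/2+\gamma)n$ indices $i$.

**Theorem 2.** *Assume iO and one-way functions. This scheme is pointwise faithful and is composable for the pseudorandom task with tolerance $\beta$. Except with negligible probability, it changes at most $n$ labels of the main task.*

*Proof.* We ignore the negligible events that the obfuscator errs or that two sampled points coincide. Faithfulness, correctness and the bound on changed labels then hold by construction.

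**Non-trivial ownership.** The labels are independent of $M$ and of the points. By Hoeffding's inequality, $M$ is accepted with probability at most $e^{-2\gamma^2n}$.

**Unremovability.** Let $T=\{x_1,\dots,x_n\}$, and sample $n$ further uniform test points. Let $W$ be the event that at least one of the following happens:

- the thief queries its oracle on an input $(0,x,y)$ with $x\in T$;
- $\tilde M$ is rejected, although $\tilde M_{\rm main}$ agrees with $F_K$ on at least $(1/2+3\gamma/2)n$ test points.

By Hoeffding's inequality, the thief's winning probability is at most $\Pr[W]+\mathrm{negl}(n)$. We may answer oracle queries and label test points with the patched function. This changes nothing before a query in $T$, and the test points avoid $T$. Now make three changes, each of which alters $\Pr[W]$ negligibly.

1. Obfuscate the equivalent circuit built from $K_T$, the pairs $(x_i,b_i)$ and the fixed side circuit $S_{0\cdots0}$. This uses iO.
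2. Replace each $b_i$ by $F_K(x_i)$. This uses pseudorandomness at the punctured points.
3. Obfuscate the equivalent circuit $F_K\|S_{0\cdots0}$. This uses iO again.

The thief's view is now independent of $T$, so it queries $T$ with negligible probability. Given that view, the triggers and the test points are two independent uniform samples of size $n$, both labeled by $F_K$. The second part of $W$ requires the agreement rates of $\tilde M_{\rm main}$ on the two samples to differ by at least $\gamma/2$. This has probability at most $4e^{-\gamma^2n/8}$. ∎

Theorem 1, Theorem 2 and Lemma 1 together give the equivalence.

**Corollary 2.** *Under LWE, the following are equivalent:*

1. *iO for all circuits exists.*
2. *Some task has a composable watermarking scheme that is faithful on average.*
3. *A one-way compiler that is faithful on average exists.*

*With "pointwise faithful" in items 2 and 3, the equivalence holds assuming only one-way functions.*

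## 6 Conclusion and Future Work

Under LWE, a watermark that tolerates arbitrary implementations of a public side function is, as an assumption, exactly as strong as iO. A security proof from weaker assumptions must therefore use something about the weights beyond the function they compute.

We leave two cases open. The first is whether one-way functions suffice in Theorem 1(b). The second concerns schemes that allow removal with a small constant probability, since our reduction needs this probability to be negligible.

## References

[1] Y. Adi, C. Baum, M. Cisse, B. Pinkas, J. Keshet. Turning your weakness into a strength: Watermarking deep neural networks by backdooring. USENIX Security 2018.

[2] G. Asharov, N. Ephraim, I. Komargodski, R. Pass. On perfect correctness without derandomization. IACR ePrint 2019/1025.

[3] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, K. Yang. On the (im)possibility of obfuscating programs. J. ACM, 2012.

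[4] N. Bitansky, V. Vaikuntanathan. Indistinguishability obfuscation: From approximate to exact. TCC 2016-A.

[5] D. Boneh, C. Gentry, S. Gorbunov, S. Halevi, V. Nikolaenko, G. Segev, V. Vaikuntanathan, D. Vinayagamurthy. Fully key-homomorphic encryption, arithmetic circuit ABE and compact garbled circuits. EUROCRYPT 2014.

[6] D. Boneh, B. Waters. Constrained pseudorandom functions and their applications. ASIACRYPT 2013.

[7] Z. Brakerski, R. Tsabary, V. Vaikuntanathan, H. Wee. Private constrained PRFs (and more) from LWE. TCC 2017.

[8] R. Canetti, S. Goldwasser, O. Zamir. Proofs of ownership for machine learning models. arXiv:2606.30423.

[9] A. Cohen, J. Holmgren, R. Nishimaki, V. Vaikuntanathan, D. Wichs. Watermarking cryptographic capabilities. STOC 2016.

[10] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861.

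[11] P. Christiano, J. Hilton, V. Lecomte, M. Xu. Backdoor defense, learnability and obfuscation. arXiv:2409.03077.

[12] W. Diffie, M. Hellman. New directions in cryptography. IEEE Trans. Inf. Theory, 1976.

[13] C. Gentry, A. Sahai, B. Waters. Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based. CRYPTO 2013.

[14] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[15] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[16] A. Kalavasis, A. Karbasi, A. Oikonomou, K. Sotiraki, G. Velegkas, M. Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. arXiv:2406.05660.

[17] S. Kim, D. Wu. Watermarking cryptographic functionalities from standard lattice assumptions. CRYPTO 2017.

[18] M. Naor. Bit commitment using pseudorandomness. J. Cryptology, 1991.

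[19] C. Peikert, S. Shiehian. Privately constraining and programming PRFs, the LWE way. PKC 2018.

[20] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

[21] A. Sahai, B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. STOC 2014.

[22] M. Shafieinejad, J. Wang, N. Lukas, X. Li, F. Kerschbaum. On the robustness of the backdoor-based watermarking in deep neural networks. arXiv:1906.07745.

[23] A. Yao. How to generate and exchange secrets. FOCS 1986.

## A Supplementary Material

### A.1 A Hiding Wrapper From LWE

We prove Lemma 3. The techniques are those of [5, 7, 13, 19]. We include the details because we need correctness on all inputs and for all programs at once.

**Homomorphic evaluation.** Let $q=2^Q$ with $Q=\lceil d^\eta\rceil$. For a dimension $\mu$, let $G_\mu=I_\mu\otimes(1,2,\dots,2^{Q-1})$. We drop the subscript when it is clear. Let $G^{-1}(A)$ be the binary decomposition of $A$, so that $G\,G^{-1}(A)=A$.

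Take matrices $A_1,\dots,A_J\in\mathbb Z_q^{\mu\times\mu Q}$ and a NAND circuit $\varphi$ of depth $D$ on $J$ bits. Assign $A_i$ to the $i$-th input wire, and assign $cG$ to a wire that carries the constant $c$. To a gate whose inputs have matrices $A',A''$, assign $G-A'G^{-1}(A'')$. Call the matrix of the output wire $A_\varphi$.

For every $b\in\{0,1\}^J$, one can efficiently compute an integer matrix $R_{\varphi,b}$, with columns of $\ell_1$-norm at most $(\mu Q+1)^D$, such that
$$[\,A_1-b_1G\mid\dots\mid A_J-b_JG\,]\,R_{\varphi,b}=A_\varphi-\varphi(b)G. \tag{5}$$
This follows by induction over the gates from the identity
$$G-A'G^{-1}(A'')-(1-b'b'')G=-(A'-b'G)\,G^{-1}(A'')-b'(A''-b''G).$$

**The wrapper.** Put $H(y)=P(y\oplus u)$. The circuit $H$ has a description $H_1,\dots,H_J$, whose length $J$ depends only on the size parameters of $P$. For $y\in\{0,1\}^m$, let $U_y$ be the universal circuit that maps this description to $H(y)$. Let $D=\mathrm{poly}(J,m)$ bound its depth. The dimension $d$ is chosen below. Put $J'=J(d+1)^2Q^2$.

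$\mathtt{Key}$ samples the following uniformly: $u\in\{0,1\}^m$, $\mathbf s\in\mathbb Z_q^d$, an offset $o\in\mathbb Z_q$, and matrices $A_1,\dots,A_{J'}\in\mathbb Z_q^{d\times dQ}$.

$\mathtt{Wrap}$ samples uniform matrices $B_j\in\mathbb Z_q^{d\times(d+1)Q}$ and noise vectors $\mathbf e_j$, and computes
$$\Psi_j=\begin{pmatrix}B_j\\ \mathbf s^TB_j+\mathbf e_j^T\end{pmatrix}+H_j\,G_{d+1}\qquad(j\in[J]).$$
Let $\psi\in\{0,1\}^{J'}$ list the bits of all the $\Psi_j$. With fresh noise vectors $\mathbf e_i'$, it then computes
$$\mathbf c_i^T=\mathbf s^T(A_i-\psi_iG_d)+\mathbf e_i'^T\qquad(i\in[J']).$$
The weights of the circuit $S$ are $\theta=(\psi,(A_i)_i,(\mathbf c_i)_i,o)$. On input $y$, the circuit does the following.

1. It evaluates $U_y$ on the matrices $\Psi_j$, obtaining $\Psi_{U_y}$. Write the last column of this matrix as $(\mathbf g,g_0)\in\mathbb Z_q^d\times\mathbb Z_q$.
2. For $j\in[d]$ and $0\le l<Q$, let $\varphi_{y,j,l}$ be the circuit that computes bit $l$ of $\mathbf g_j$ from $\psi$. Let $V_{j,l}$ be the entry of $[\mathbf c_1^T\mid\dots\mid\mathbf c_{J'}^T]\,R_{\varphi_{y,j,l},\psi}$ in column $(j,l)$. This is the column in which $G_d$ has the entry $2^l$ in row $j$.
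3. It outputs the top bit of $V=o+g_0+\sum_{j,l}V_{j,l}\bmod q$.

The circuits $\varphi_{y,j,l}$ depend only on $y$, the indices and the size parameters. They have depth $O(D\log d)$, since each gate of $U_y$ requires sums of $O(dQ)$ integers of $Q\le d$ bits each.

Let $\boldsymbol\alpha_y$ be the sum, over all $(j,l)$, of column $(j,l)$ of $A_{\varphi_{y,j,l}}$. This vector depends only on $y$ and the matrices $A_i$. Define $h(y)$ to be the top bit of $o+\langle\mathbf s,\boldsymbol\alpha_y\rangle\bmod q$. Thus $h$ is efficiently computable from the key alone.

**Correctness.** Let $\mathbf t=(-\mathbf s,1)$, so that $\mathbf t^T(\Psi_j-H_jG_{d+1})=\mathbf e_j^T$. Apply (5) to the $\Psi_j$, multiply by $\mathbf t^T$, and take the last column. Since the last column of $G_{d+1}$ is $(0,\dots,0,q/2)^T$, we get
$$g_0-\langle\mathbf s,\mathbf g\rangle=H(y)\,\tfrac q2+\nu_1,\qquad|\nu_1|\le d\,((d+1)Q+1)^D .$$

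Next apply (5) to the $A_i$, multiply by $\mathbf s^T$, take column $(j,l)$, and sum over $(j,l)$. The bits of $\mathbf g$ recombine, giving
$$\sum_{j,l}V_{j,l}=\langle\mathbf s,\boldsymbol\alpha_y\rangle-\langle\mathbf s,\mathbf g\rangle+\nu_2,\qquad|\nu_2|\le d^2Q\,(dQ+1)^{O(D\log d)} .$$

Adding the two equations yields
$$V=o+\langle\mathbf s,\boldsymbol\alpha_y\rangle+H(y)\,\tfrac q2+\nu\pmod q,\qquad|\nu|\le\Gamma:=2^{O(D\log^2d)}.$$
The bound $\Gamma$ holds for all programs and all coins.

Suppose that for every $y$, the value $o+\langle\mathbf s,\boldsymbol\alpha_y\rangle$ has cyclic distance greater than $\Gamma$ from both $0$ and $q/2$. Then adding $\nu$ preserves its top bit, and adding $q/2$ flips it. Hence $S(y)=h(y)\oplus H(y)$ for all $y$, and the key is good.

The offset $o$ is uniform, so this condition fails with probability at most $2^m(4\Gamma+2)/q$. Since $Q\ge d^\eta$ and $\log\Gamma=O(D\log^2d)$, we can choose $d\ge n$, polynomial in $n$, $J$ and $m$, so that this probability is at most $2^{-n}$.

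**Hiding.** Fix $P$ and $u$. The matrices $A_i$ are uniform and independent of $\psi$. So we may equivalently sample uniform matrices $A_i'$ and set $A_i=A_i'+\psi_iG_d$. The weights $\theta$ are then efficiently computable from $H$, $o$ and the LWE samples
$$(B_j,\ \mathbf s^TB_j+\mathbf e_j^T)_{j\in[J]},\qquad(A_i',\ \mathbf s^TA_i'+\mathbf e_i'^T)_{i\in[J']}.$$
By LWE we may replace these samples by uniform ones. Then $\psi$, the $A_i$, the $\mathbf c_i$ and $o$ are uniform and independent. As $q$ is a power of two, $\theta$ is a uniform bit string, whatever $P$ and $u$ are. Therefore $(u,S)\approx(u^*,S^*)$, where $S^*$ is the same architecture with uniform weights. ∎
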